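\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}
\title{The Exact Detection Boundary for Weak Orthoconvex Signal Regions under Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How weak can a clustered spatial signal be and still be detected, when neither its outline nor the noise law is known? We answer this question, with the exact constant, for regions of $m$ pixels that are orthoconvex or are unions of boundedly many orthoconvex pieces. The image is $N\times N$ with $m\le N\le m^{O(1)}$, the noise is i.i.d.\ with finite Fisher information $I$, and the mean shift $\mu$ tends to zero as $m\to\infty$. The boundary is
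\[
I\mu^2\,\log m\,\log\log m=9/8 .
\]
Above it, a single polynomial-time rank test has vanishing errors, without knowing the noise law or the means. Below it, every test is asymptotically powerless even when these are known, provided that the $\chi^2$-divergence of the shift is asymptotic to $I\mu^2$. This condition holds for Gaussian, Laplace, logistic and Student noise. As a special case we obtain the sharp threshold in the planar ``trail in a maze'' problem of Arias-Castro, Cand\`es, Helgason and Zeitouni.
\end{abstract}

\section{Introduction}

Many tasks in imaging, disease surveillance and environmental monitoring come down to deciding whether the mean is raised on some part of a spatial domain. Early in an anomaly the rise is small, the outline is irregular, and the noise law is seldom known. Zhang and Zhu \cite{ZZ} designed Spatial CUSUM (SCUSUM) for this situation. It holds out one observation from each block and checks it against the mean of its neighbors. Their analysis leaves two basic questions open: how small a shift can be detected, and how should the neighbors be weighted?

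The standard detection methods are scan statistics \cite{Kul}. For thick clusters in Gaussian noise they attain the detection boundary with the exact constant \cite{ACD}, and rank versions remove the need to know the noise law \cite{ACTW}. Regions that may be thin and winding are much less well understood. For bands around paths, the upper and lower bounds in \cite{ACD} differ by a power of the logarithm.

The model problem for such regions is the trail in a maze: in standard Gaussian noise, the mean is raised by $\mu$ on an unknown directed lattice path of $m$ pixels. For a known starting point, Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ} proved that detection is
\[
\text{possible if }\mu\sqrt{\log m}\to\infty,\qquad
\text{impossible if }\mu\log m\sqrt{\log\log m}\to0 .
\]
Chatterjee and Zeitouni \cite{CZ} showed that $\mu\sqrt{\log m}\ge C$ suffices, even when the starting point is unknown. These are the best published bounds that we know of.

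In this paper we determine the boundary exactly for orthoconvex regions, a class that contains all directed paths. Under the assumptions summarized in the abstract, it is
\begin{equation}\label{boundary}
\mu^*=\frac{3}{\sqrt{8\,I\log m\,\log\log m}} .
\end{equation}
A rank test attains it, so not knowing the noise law costs nothing to first order. For the trail problem, neither of the earlier bounds has the right order. The constant matters because the dependence on $m$ is so slow. Solving \eqref{boundary} for the size of the region gives
\[
m=\exp\Big\{\frac{9/16+o(1)}{I\mu^2\log(1/\mu)}\Big\},
\]
so an unknown constant factor in $\mu^*$ would leave the critical size undetermined up to a power.

Our test multiplies each observation by a weighted sum of its neighbors and repeats this along chains. Polynomial statistics of this kind come from the study of directed polymers \cite{Lac,BL} and were brought to path detection in \cite{CZ}. The new ingredient is the choice of weights. Every directed path has a stretch on which its slopes obey a one-sided constraint, and a triangular weight exploits this constraint optimally. A related obstruction to unpredictable walks appears in \cite{Hof}. The use of adaptive rank scores goes back to \cite{Haj}.

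The lower bound uses a random path indexed by a tree, as in \cite{BPP,HM,ACHZ}, and includes the additive perturbation of \cite{HM} as one component. We add a martingale whose marginals are exactly triangular. We then bound the second moment of the likelihood ratio by an operator norm, which we estimate with the exact constant.

Section 2 formulates the problem. Section 3 gives the test, Section 4 gives the matching lower bound, and Section 5 concludes. The proofs are in the appendices.

\section{Problem Formulation}

Let $\mathscr D=\{1,\dots,N\}^2$ and $n=N^2$. As in \cite{ZZ}, we observe
\begin{equation}\label{model}
x(s)=\mu_0+\mu\,\ind(s\in A)+\epsilon(s),\qquad s\in\mathscr D,
\end{equation}
where $\mu>0$ and the $\epsilon(s)$ are i.i.d.\ with a fixed continuous law. The noise has \emph{finite Fisher information} if it has an absolutely continuous density $f$ with $I=\int (f')^2/f<\infty$. No moments are assumed.

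A set of pixels is \emph{orthoconvex} if it is connected under nearest-neighbor adjacency and meets each row and each column in an interval. Rectangles, `L' and `T' shapes, crosses and monotone paths are examples. Let $\mathscr A_{m,q}$ be the class of regions with $m$ pixels that are unions of at most $q$ orthoconvex sets. An `H' shape, for instance, is a union of three.

We test $H_0:A=\varnothing$ against $H_1:A\in\mathscr A_{m,q}$. The \emph{risk} of a test is its type I error plus its largest type II error. Throughout, $q$ and $C_0$ are fixed, $m\to\infty$, and
\[
m\le N\le m^{C_0}.
\]
Logarithms are natural unless a base is shown. All inequalities are meant for large $m$.

\section{Proposed method}

The test uses only the ranks of the data and the numbers $N$ and $m$. Put
\[
J=\lfloor\log_2m-\sqrt{\log m}\rfloor,\qquad v=\frac{1+1/\log J}{J},\qquad k=\lceil\log^2J\rceil,\qquad P=J^3 .
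\]

\subsection{The first step: chain statistics}

\emph{Scores.} Let $2\le G\le\log J$ be an integer. Cut the data at the order statistics of ranks $\lfloor gn/G\rfloor$, $1\le g<G$, so that each pixel receives a label in $\{1,\dots,G\}$. A \emph{score vector} is a nonconstant vector in $\{-G,\dots,G\}^G$, centered and scaled so that its entries have mean $0$ and mean square $1$. Let $Y(s)$ be its entry at the label of $s$.

\emph{Weights.} Use the coordinates $(t,y)=(s_1+s_2,s_1-s_2)$ and call $t$ the time. An up-right path is then the graph of a function $y(t)$ with increments $\pm1$. A \emph{chord} is a pair of pixels $(t_0,y_0)$ and $(t_0+\ell,y_0+\theta\ell)$ with
\[
|\theta|\le1,\qquad 2^j\le\ell<2^{j+1},\qquad J/(2\log J)\le j\le J .
\]
Fix a chord. A step $(\Delta,y)$ has \emph{index} $i$ if $2^{j-i}\le|\Delta|<2^{j-i+1}$. We use only the indices with $\log^6J\le i\le J/\log^2J$. For $\Delta>0$ of such an index, put $w_\Delta=vi\Delta$ and
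\[
K(\Delta,y)=K(-\Delta,-y)=\frac1{w_\Delta}\,\varphi\Big(1+\frac{\theta\Delta-y}{w_\Delta}\Big),\qquad
\varphi(z)=\Big(1-\frac z3\Big)\ind(0\le z\le3).
\]
Set $K=0$ for all other steps. Since $\int\varphi^2=1$ and $y$ has the parity of $\Delta$,
\begin{equation}\label{H}
H:=\sum_{\Delta>0}\frac1{w_\Delta}\sim\log m\,\log\log m,\qquad \|K\|_2^2\sim H,
\end{equation}
uniformly over chords.

\emph{Chains.} Let $\ell'=\lfloor\ell/P\rfloor$. For $1\le p\le P$, the $p$th \emph{slab} consists of the pixels with $(p-1)\ell'\le t-t_0<p\ell'$ and $|y-y_0|\le\ell$. A \emph{chain} is a sequence $s_0,\dots,s_k$ of pixels in one slab whose $k$ steps have indices that differ pairwise by at least $3$. Its \emph{weight} is $\prod_{r=1}^kK(s_r-s_{r-1})$. For each slab define
\[
T=\sum_{\text{chains}}\ \prod_{r=1}^kK(s_r-s_{r-1})\prod_{r=0}^kY(s_r),\qquad
\sigma^2=2^k\ell'(\ell+1)\|K\|_2^{2k}.
\]

\begin{lemma}\label{lem:weight}
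Let $\Gamma$ be an up-right path with $2^J$ steps whose last $y$-coordinate is at least its first. There is a chord such that, in at least three quarters of its slabs, the chains contained in $\Gamma$ have total weight at least $\ell'\{(4/3-o(1))H\}^k$. The $o(1)$ is uniform in $\Gamma$.
\end{lemma}

\subsection{The second step: voting over slabs}

Run through all values of $G$, all score vectors and the eight symmetries of $\mathscr D$. Reject $H_0$ if in any of these cases one of the following holds:
\begin{enumerate}
\item[(R1)] some axis-parallel square $S\subset\mathscr D$ of side $r\le2^J$ has $\sum_{s\in S}Y(s)>rJ^2$;
\item[(R2)] for some chord, at least half of the slabs have $T>J\sigma$.
\end{enumerate}
For a fixed sequence of indices, the sum over chains takes $k$ matrix--vector products. There are at most $J^k=n^{o(1)}$ such sequences, so the test runs in polynomial time.

\begin{theorem}\label{thm:upper}
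Let $m\le N\le m^{C_0}$. The type I error of the test tends to $0$, uniformly over continuous noise laws. If the noise has finite Fisher information, $\mu\to0$ and
\[
\liminf\ I\mu^2\log m\,\log\log m>9/8,
\]
then the type II error tends to $0$, uniformly over $A\in\mathscr A_{m,q}$ and $\mu_0$.
\end{theorem}

\subsection{Selection of the neighbor weights}

Along the chord of Lemma \ref{lem:weight}, the argument of $\varphi$ is nonnegative and has average at most $1+o(1)$. For any random variable $z\ge0$ with mean at most $1$ we have $\E\varphi(z)\ge2/3$. No other profile of unit $L^2$ norm guarantees more, because the triangular density $\frac23\varphi$ has mean $1$ and $L^2$ norm $2/3$. The lattice spacing in $y$ is $2$, and $2\cdot(2/3)^2=8/9$. The next section shows that a path can keep its slopes triangular at essentially all the relevant scales.

\section{The lower bound}

\begin{theorem}\label{thm:lower}
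Suppose that the noise has a positive density $f$, and let $\lambda=\int f(x-\mu)^2/f(x)\,dx-1$. If
\[
\limsup\ \lambda\log m\,\log\log m<9/8,
\]
then every test has risk at least $1-o(1)$. This holds even if $f$, $\mu_0$ and $\mu$ are known and $A$ is known to be an up-right path of $m$ pixels starting at $(1,1)$.
\end{theorem}

The two theorems match whenever $\lambda\sim I\mu^2$ as $\mu\to0$. This holds for Gaussian noise. By dominated convergence it also holds when $\log f$ is Lipschitz, which covers Laplace, logistic and Student noise.

\begin{corollary}
Consider the planar Gaussian directed path problems of \cite{ACHZ} and \cite{CZ}, with $\mu=c/\sqrt{\log m\log\log m}$. The minimax risk tends to $0$ if $c>3/\sqrt8$ and to $1$ if $c<3/\sqrt8$.
\end{corollary}

Indeed, their domains fit in a square of side $O(m)$, and the missing pixels can be filled with simulated noise.

We now construct the random path. Fix $\delta\in(0,1/10)$. From here on, constants $C$ may depend on $\delta$. Put
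\[
D=\lceil\log_2m\rceil,\quad d=\lceil4\log_2D\rceil,\quad M=2^d,\quad Q=d^4,
\]
\[
\alpha=D^{-1/2},\quad\beta=(1-6\delta)/D,\quad\bar a=\lfloor D/d\rfloor .
\]
Divide time into the blocks $\mathcal B_k=\{2^k,\dots,2^{k+1}-1\}$, $0\le k<D$; the letter $k$ now denotes a block. The dyadic subintervals of a block are the \emph{nodes} of a binary tree, whose leaves are the single times. Write $|\tau|$ for the depth of a node $\tau$. All random inputs below are independent.

\emph{Rotations.} Give each non-root node the unit quaternion $W_\tau=\cos\alpha+\mathbf n_\tau\sin\alpha$, where $\mathbf n_\tau$ is uniform on the sphere of imaginary units. Let $O=1$ at the root and $O_\tau=O_{\mathrm{parent}}W_\tau$. Define $\psi_\tau\in[0,\pi]$ by $\cos\psi_\tau=\operatorname{Re}O_\tau$, and put
\[
Z_\tau=\tfrac\delta2(\cos\alpha)^{-|\tau|}\cos\psi_\tau .
\]
This is a martingale along each branch, and $|Z_\tau|\le\delta$.

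\emph{Clocks.} The root has clock $c=1$. Suppose that the parent of $\tau$ has clock $c$. We call $\tau$ a \emph{reset} if
\[
c+1\ge Q^2\quad\text{and}\quad D\sin^2\psi_\tau<(c+1)/Q .
\]
Put $c_\tau=(c+1)/Q$ at a reset and $c_\tau=c+1$ otherwise. The \emph{age} of $\tau$ is the number of steps since the last reset, or since the root if there was none. It is at most $c_\tau$. Let $a_\tau$ be the minimum of $\bar a$ and the age of the ancestor $2d$ levels above $\tau$, with $a_\tau=0$ if there is no such ancestor.

\emph{The triangular martingale.} Put $X=0$ at the root. If $a_\tau\ne a_{\mathrm{parent}}+1$, let $X_\tau=X_{\mathrm{parent}}$. Otherwise let
\[
X_\tau=X^0+\operatorname{sgn}(X^0)\,\beta a_\tau(1-\xi_\tau),
\]
where $X^0$ is the value of $X$ at the last ancestor with $a=0$, and $\operatorname{sgn}0=1$. With probability $1/a_\tau$ the variable $\xi_\tau$ is \emph{refreshed}, that is, drawn anew from the density $\frac23\varphi$. Otherwise it is inherited from the parent. Each node carries its own uniform variable and its own candidate value for this purpose. The refreshing rule is reservoir sampling \cite{Vit}; for other martingales with prescribed marginals, see \cite{MY}.

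Since $\E\xi=1$, the process $X$ is a martingale along each branch. Since $-2\le1-\xi\le1$, induction gives $|X_\tau|\le\beta(|\tau|+2\bar a)$.

\emph{The path.} Let $\eta_k$ and $\zeta_\tau$ be uniform on $[-1,1]$. For a node with $2^h$ elements put $\nu_\tau=\delta\max\{1/D,(h+1)^{-2}\}$. Let $z(0)=0$ and
\[
z(t)-z(t-1)=X_t+Z_t+\delta\eta_k+\sum_{\tau\ni t}\nu_\tau\zeta_\tau,\qquad t\in\mathcal B_k .
\]
These increments are at most $1-\delta+o(1)$ in absolute value.

To round $z$, let $b$ be the piecewise linear function that equals $1$ on $[0,1]$ and $0$ outside $[-1,2]$. With $U_j$ uniform on $[0,2]$, put
\[
U(t)=\sum_{j\in\mathbb Z}U_j\{b(4t/M-j)-b(-j)\}.
\]
Let $y(t)$ be the integer with the parity of $t$ in $z(t)+U(t)+(-1,1]$. The increments of $z+U$ lie in $[-1,1]$, so those of $y$ are $\pm1$. Thus $y(0),\dots,y(m-1)$ describes an up-right path, which we start at $(1,1)$.

\begin{lemma}\label{lem:rot}
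The following hold along any branch.
\begin{enumerate}
\item[(a)] Let $O$ be a unit quaternion with real part $\cos\psi_0$, and let $3\le u\le D$. The density of $\operatorname{Re}(OW_1\cdots W_u)$ is at most $C\min\{D/u,\sqrt{D/u}/\sin\psi_0\}$.
\item[(b)] If $c_\tau\ge Q^2$, then $D\sin^2\psi_\tau\ge c_\tau/Q$.
\item[(c)] Given the inputs down to any node, the expected number of later resets is at most $2$.
\end{enumerate}
\end{lemma}

\section{Conclusion}

For orthoconvex regions in i.i.d.\ noise satisfying the conditions above, \eqref{boundary} is the exact detection boundary, and ranks are enough to attain it. The hardest regions are paths one pixel wide, and triangular neighbor weights are optimal against them.

The results concern detection only; we do not estimate the region or control a false discovery rate. They are first-order limits in $\log\log m$, and we make no claim about images of practical size. For arbitrary connected regions Theorem \ref{thm:lower} still applies, but Theorem \ref{thm:upper} uses monotone paths and does not cover that class.

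\appendix

\section{Proof for Lemma \ref{lem:weight}}

\emph{The chord.} For $0\le j\le J$, let $S_j$ be the largest slope between two points of $\Gamma$ whose times differ by at least $2^j$. Then $S_j\le1$ and $S_J\ge0$. Choose $j$ to maximize $S_j+vj$, and put $\theta=S_j$. Comparing with $J$ gives $vj\ge vJ-1$, so $j\ge J/(2\log J)$. Comparing with $j-i$ gives
\begin{equation}\label{sun}
S_{j-i}\le\theta+vi,\qquad 0\le i\le j .
\end{equation}
Cut an interval that attains $S_j$ into pieces with lengths in $[2^j,2^{j+1})$. Some piece has slope $\theta$, and its endpoints form our chord.

\emph{Good slabs.} Let $\theta_p$ be the slope of $\Gamma$ between the times $t_0+(p-1)\ell'$ and $t_0+p\ell'$. By \eqref{sun}, $\theta_p\le\theta+vi_0$ with $i_0=\lceil\log_2P\rceil+1$. The average of the $\theta_p$ is $\theta+O(P/\ell)$. By Markov's inequality, three quarters of the slabs have $\theta_p\ge\theta-8vi_0$. Fix such a slab.

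Let $\Delta>0$ have index $i$. For times $t$ and $t+\Delta$ in the slab, put
\[
z_t=1+\frac{\theta\Delta-y(t+\Delta)+y(t)}{w_\Delta}.
\]
By \eqref{sun}, $z_t\ge0$, so $\varphi(z_t)\ge1-z_t/3$. The sum of $y(t+\Delta)-y(t)$ over these $t$ telescopes to $\Delta\theta_p\ell'+O(\Delta^2)$. Hence
\[
\sum_tz_t\le\ell'\{1+8i_0/i+O(J\Delta/\ell')\}=(1+o(1))\ell',
\]
and so $\sum_t\varphi(z_t)\ge(2/3-o(1))\ell'$.

For times in the slab define the symmetric matrix
\[
a(t,t')=K(t'-t,y(t')-y(t))/(2H).
\]
Its row sums $\rho(t)$ are at most $1$. By the last bound, their average $\bar\rho$ is at least $2/3-o(1)$.

\emph{Counting chains.} We adapt the entropy proof of the Blakley--Roy inequality \cite{BR}. Let $\mathsf t_0,\dots,\mathsf t_k$ be the stationary Markov chain with marginal $\rho/(\ell'\bar\rho)$ and transitions $a(t,t')/\rho(t)$. Let $\mathcal E$ be the event that the indices of its steps differ pairwise by at least $3$. The total weight of the chains in $\Gamma$ is
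\begin{equation}\label{count}
(2H)^k\,\ell'\bar\rho\ \E\Big[\ind(\mathcal E)\prod_{r=1}^{k-1}\rho(\mathsf t_r)\Big].
\end{equation}
Each row of $a$ gives mass at most $C/\log^6J$ to any one index, and $\E[1/\rho(\mathsf t_r)]\le1/\bar\rho$. Therefore $\Prob(\mathcal E^c)\le Ck^2/\log^6J\to0$.

By convexity of $x\log x$, we have $\E\log\rho(\mathsf t_r)\ge\log\bar\rho$. Since $\log\rho\le0$, Jensen's inequality conditional on $\mathcal E$ bounds the expectation in \eqref{count} from below by $\Prob(\mathcal E)\bar\rho^{\,(k-1)/\Prob(\mathcal E)}$. The lemma follows. \qed

\section{Proof for Theorem \ref{thm:upper}}

\emph{Fixed cut points.} By rank invariance we take $\mu_0=0$. Let $F$ be the distribution function of the noise. Both $n^{-1/2}$ and $|A|/n$ are at most $1/m$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability tending to $1$ all cut points $b_g$ satisfy
\begin{equation}\label{cuts}
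|F(b_g)-g/G|\le J/m .
\end{equation}
Fix $G-1$ pixels, condition on their values, and use these values as cut points, assuming \eqref{cuts}. The other observations remain independent with their original laws. The fixed pixels affect at most $G$ slabs of a chord, and they change a sum in (R1) by $O(G^{3/2})$. Both effects are negligible below.

The number of choices of these pixels, $G$, the score vector, the symmetry and the square or chord is $e^{O(J\log J)}$. So it suffices to bound each error probability by $e^{-J^2}$ for fixed cut points.

A slab has $O(4^J)$ pixels, and $4^JG^2J^2/m^2\to0$. By the product formula for the $\chi^2$-divergence, the labels of its null pixels are therefore jointly within total variation distance $o(1)$ of independent uniform labels. When we treat a single slab, we take them to be uniform.

\emph{Type I error.} In (R1) the sum has mean at most $r$, and $|Y|\le\sqrt G$. Hoeffding's inequality gives the bound $\exp(-J^4/(CG))$.

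In a chain, the time lengths of all steps other than the longest add up to less than $2/7$ of the longest. So the longest step splits the chain into two groups, separated by the unique largest gap in its set of times. The set of pixels determines the two groups, and they can be visited in two orders. By induction, the pixels of a chain are distinct, and each set of pixels comes from at most $2^k$ chains.

Orthogonality and the Cauchy--Schwarz inequality now give $\E T^2\le\sigma^2$ under $H_0$. Thus a slab has $T>J\sigma$ with probability $o(1)$. The slabs are independent, so (R2) holds for a given chord with probability at most $e^{-P}$.

\emph{Choice of scores.} Let $\phi=-(f'/f)\circ F^{-1}$, so that $\int_0^1\phi=0$ and $\int_0^1\phi^2=I$. Regard a score vector as a step function $h$ on $[0,1]$. Project $\phi$ onto the step functions with $G$ equal steps, scale the projection to have norm $\sqrt G$, and round it to integers. This shows that $\int h\phi$ can be made arbitrarily close to $\sqrt I$, with $G$ and $h$ fixed.

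The density $f$ is uniformly continuous, and $f(b)=-\int_0^{F(b)}\phi$. Hence at a signal pixel $Y$ has variance $1+o(1)$ and mean
\[
\vartheta=\mu\Big(\int h\phi+o(1)\Big).
\]
By \eqref{H}, we can fix $G$ and $h$ so that $\liminf\frac89\vartheta^2H>1$. In particular $\vartheta J\to\infty$.

\emph{Type II error.} If some square of side $r\le2^J$ contains more than $rJ^4$ pixels of $A$, then Hoeffding's inequality shows that (R1) rejects. So assume that
\begin{equation}\label{thin}
|A\cap S|\le rJ^4\quad\text{for every square $S$ of side }r\le2^J .
\end{equation}
One orthoconvex piece has at least $m/q>2^JJ^4$ pixels, so it fits in no such square. A shortest path inside an orthoconvex set is monotone, since a path that leaves a row or column and returns to it can be shortened. After a symmetry, $A$ therefore contains a path as in Lemma \ref{lem:weight}.

Take the chord of that lemma and one of its good slabs. All weights and means are nonnegative, so for some $c>0$,
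\begin{equation}\label{mean}
\frac{\E T}{\sigma}\ge\frac{\vartheta}{\sqrt{2P}}\Big\{(1-o(1))\frac89\vartheta^2H\Big\}^{k/2}\ge e^{ck}.
\end{equation}

To bound the variance, write $Y=\vartheta\ind_A+\tilde Y$ and expand $T$ according to which of the $k+1$ positions take the factor $\tilde Y$. The term in which all positions do has second moment at most $e^{o(k)}\sigma^2$. A \emph{mixed} term, in which some but not all positions do, has the form
\[
\sum c(u_1,\dots,u_r)\,\tilde Y(u_1)\cdots\tilde Y(u_r),
\]
summed over distinct pixels. Its second moment is at most $2^{k+1}(k+1)!\sum c^2$.

Put $B=J^7$. Then $\|K\|_2\le B$, and \eqref{thin} gives $\sum_{u\in A}K(u-s)\le B$ for every $s$. We bound the coefficients by dropping the restriction on the indices and using $\vartheta\le1$. A stretch of $h$ steps through signal positions at either end of the chain contributes at most $B^h$. A stretch of $h$ steps between consecutive $\tilde Y$ positions contributes a kernel whose rows have $\ell^2$ norm at most $B^h$, by Minkowski's inequality. So $\sum c^2$ is at most $B^{2k}$ times the number of possible values of $u_1$.

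The pixel $u_1$ lies in the slab, within distance $R=\lceil4\ell\,2^{-\log^6J}\rceil$ of $A$. Tile the plane by squares of side $R$. The pieces of diameter less than $2R$ meet $O(1)$ tiles. Any tile that meets another piece has at least $R$ pixels of $A$ within distance $R$. By \eqref{thin}, there are therefore $O(\ell RJ^4)$ possible values of $u_1$. The sum of all mixed terms thus has second moment at most
\[
\ell^2\,2^{-\log^6J}e^{O(\log^3J)}=o(\sigma^2).
\]

By \eqref{mean} and Chebyshev's inequality, each good slab has $T>J\sigma$ with probability $1-o(1)$. Three quarters of the slabs are good, so (R2) fails with probability at most $e^{-P}$. \qed

\section{Proof for Lemma \ref{lem:rot}}

Given $\psi$, the next value $\cos\psi'$ is uniform between $\cos(\psi+\alpha)$ and $\cos(\psi-\alpha)$. Integrating, for $l\ge1$,
\begin{equation}\label{eig}
\E\frac{\sin l\psi'}{\sin\psi'}=\frac{\sin l\alpha}{l\sin\alpha}\cdot\frac{\sin l\psi}{\sin\psi},\qquad
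\E\frac1{\sin\psi'}\le\frac{\alpha}{\sin\alpha}\cdot\frac1{\sin\psi}.
\end{equation}
Note also that $(\alpha/\sin\alpha)^D\le2$.

(a) Write the density at the point $\cos\psi$ as $g(\psi)$. Its sine coefficients are
\[
\int_0^\pi g(\psi)\sin l\psi\,d\psi=\E\frac{\sin l\psi_u}{\sin\psi_u}.
\]
By \eqref{eig} and the inequality $|\sin x/x|\le(1+x^2/3)^{-1/2}$,
\[
\sup g\le C\sum_{l\ge1}\min\{l,1/\sin\psi_0\}\,(1+l^2\alpha^2/3)^{-u/2}.
\]
Comparing the sum with an integral gives (a).

(b) At a node that is not a reset, this is the definition. Consider a reset with parent clock $c$ and new clock $c'$. If $c<Q^2$, then $c'\le2Q$ and there is nothing to prove. Otherwise, one step changes $\sin\psi$ by at most $\alpha$, so by induction
\begin{equation}\label{after}
\sqrt D\sin\psi\ge\sqrt{c/Q}-1\ge\sqrt{c'}/2 .
\end{equation}
This implies (b).

(c) It suffices to show that a reset is followed by another with probability at most $1/2$. Let $c'$ be the clock at the first reset. If the next one comes $u$ steps later, then $c'+u\ge Q^2$ and $D\sin^2\psi_u<(c'+u)/Q$. We apply the maximal inequality to the supermartingale $(\sin\alpha/\alpha)^u/\sin\psi_u$.

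If $u\le c'$, then $c'>2Q$, so \eqref{after} holds at the start. This case has probability at most $CQ^{-1/2}$.

If $u>c'$, then $D\sin^2\psi_u<2u/Q$. By (a), $\E[1/\sin\psi_u]\le C\sqrt{D/u}$. So each dyadic range of $u$ contributes at most $CQ^{-1/2}$.

The total is at most $CQ^{-1/2}\log D$, which tends to $0$. \qed

\section{Proof for Theorem \ref{thm:lower}}

For fixed $U$, the law of the path is a prior on the alternative. Let $L_U$ be its likelihood ratio. Every test has risk at least $1-\frac12(\E_0L_U^2-1)^{1/2}$. Take two copies $y,y'$ of the path that share $U$ and are otherwise independent. The average of $\E_0L_U^2$ over $U$ is $\E(1+\lambda)^{\#\{t<m:\,y(t)=y'(t)\}}$. Since $\lambda\to0$, it suffices to prove that
\begin{equation}\label{goal}
\sum_{\varnothing\ne S\subset\{1,\dots,2^D-1\}}\lambda^{|S|}\,\Prob(y=y'\text{ on }S)\to0 .
\end{equation}

\subsection*{One factor for each gap}

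Let $S=\{t_1<t_2<\cdots\}$, $t_0=0$ and $e=z-z'$. The values $U(t_i)$ with $t_i-t_{i-1}\ge M$ are independent and uniform modulo $2$. Averaging over $U$ gives
\[
\Prob(y=y'\text{ on }S)\le\E\prod_i\chi_i(e(t_i)),
\]
where $\chi_i(x)=(1-|x|/2)_+$ for these $i$, and $\chi_i(x)=\ind(|x|\le2)$ for the others.

For each gap $(t,t')=(t_{i-1},t_i)$, of length $\Delta=t'-t$, we choose one uniform input of the first copy that acts only at times strictly between $t$ and $t'$. We integrate these inputs out from the last gap to the first, using $|e(t)|\le2$. Each gap yields a factor that depends on none of the chosen inputs. When no input is available, the factor is $1$.
\begin{enumerate}
\item[(i)] Suppose that $t'$ is the first point of $S$ in $\mathcal B_k$, and $S$ misses $\mathcal B_{k-1}$ or $k=0$. Using $\eta_{k-1}$, the factor is at most $C2^{-k}$.
\item[(ii)] Suppose that $t$ and $t'$ lie in adjacent blocks. Use $\zeta$ at a largest node strictly between them, which has at least $(\Delta-1)/4$ elements. The factor is at most $CD/\Delta$.
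\item[(iii)] Suppose that they lie in the same block and $\Delta<M$. The same choice gives the factor $\kappa(t,t')=Cd^2/\Delta$.
\item[(iv)] Suppose that they lie in the same block and $\Delta\ge M$. Let $p$ be the least depth at which the nodes $\pi\ni t$ and $\pi'\ni t'$ are at least $M$ positions apart. Let $\ell$ be the length of these nodes. Between them lie $r$ nodes of depth $p$, with $M-1\le r\le2M-2$.

Use $\zeta$ at the leftmost largest node $\tau^*$ between $\pi$ and $\pi'$. Its depth lies in $[p-d,p-d+2]$, and its coefficient $w$ in $e(t')-e(t)$ is at least $\delta r\ell/(4D)$. Since $\int\chi_i=2$, the factor is
\[
\kappa(t,t')=w^{-1}\ind(|\Xi|\le w+4),
\]
where $\Xi$ is $e(t')-e(t)$ with this one term removed.
\end{enumerate}

Fix a block $\mathcal B_k$, and regard $\eta_k$ as an input at its root. Let $\omega_t$ collect the inputs of both copies at the nodes that contain $t$. On functions $g(t,\omega_t)$, with $\|g\|^2=2^{-k}\sum_t\E g(t,\omega_t)^2$, define
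\[
(\mathcal Kg)(t,\omega_t)=\sum_{t'\in\mathcal B_k,\ t'>t}\E[\kappa(t,t')g(t',\omega_{t'})\mid\omega_t].
\]

\begin{lemma}\label{lem:norm}
Uniformly in $k$, $\|\mathcal K\|\le(1+o(1))\gamma D\log D$, where
\[
\gamma=\frac{8\log2}{9}\cdot\frac{1+3\delta}{(1-6\delta)(1-\delta)^2}.
\]
\end{lemma}

\subsection*{Summing over the blocks}

We have $(\log2)D\log D\sim\log m\log\log m$. So we can fix $\delta$ such that $\limsup\lambda\|\mathcal K\|<1$.

For $t,t'\in\mathcal B_k$, let $B_k(t,t')$ be the sum of $\lambda^{|S|}\E\prod\kappa$ over the sets $S\subset\mathcal B_k$ with first point $t$ and last point $t'$. A node that meets both the times $\le t$ and the times $\ge t$ contains $t$. So the factors before and after $t$ are conditionally independent given $\omega_t$. It follows that $B_k$ is the compression of $\lambda\sum_{j\ge0}(\lambda\mathcal K)^j$ to functions of $t$ alone. Hence $\|B_k\|\le C\lambda$.

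By Hilbert's inequality, the matrix $1/(t'-t)$ on $\mathcal B_k\times\mathcal B_{k+1}$ has bounded norm. Split the blocks that meet $S$ into maximal runs of consecutive blocks. Different blocks are independent. By (i) and (ii), a run $\mathcal B_k,\dots,\mathcal B_{k+l}$ contributes at most
\[
C2^{-k}\cdot2^{k/2}\,2^{(k+l)/2}\cdot(C\lambda)^{l+1}(CD)^l .
\]
Since $\lambda D\to0$, the sum over $k<D$ and $l\ge0$ is at most $C\lambda D$. Summing over the number of runs bounds the left side of \eqref{goal} by $\sum_{j\ge1}(C\lambda D)^j$, which tends to $0$. \qed

\section{Proof for Lemma \ref{lem:norm}}

The gaps of type (iii) contribute at most $Cd^3$ to the norm. We treat those of type (iv).

\subsection*{Reduction to a martingale inequality}

Let $h_0$ be a large integer that depends only on $\delta$. Choose $t$ uniformly in the block. For $d\le p\le k$, let $\G_p$ be generated by:
\begin{itemize}
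\item the node $\pi$ of depth $p$ that contains $t$;
\item the inputs other than $\zeta$ on the branch to $\pi$;
\item the inputs $\zeta$ on this branch at depths at most $p-d+h_0$.
\end{itemize}
Here and below the inputs of both copies are meant. Write $g_p=\E[g\mid\G_p]$.

For $\pi,\pi'$ as in (iv), let $\tilde\Xi$ be the sum of the increments of $e$ over the $r\ell$ times between $\pi$ and $\pi'$, with two omissions. We omit the term already removed from $\Xi$, and the $\zeta$ terms of the ancestors of $\pi$ and $\pi'$ that are deeper than $p-d+h_0$. A node $j$ levels deeper than $\tau^*$ has $\nu\le(1+j)^2\nu_{\tau^*}$. So
\[
|\Xi-\tilde\Xi|+4\le8\ell+4w\sum_{j\ge h_0-1}(1+j)^22^{-j}\le\delta w,
\]
by the choice of $h_0$ and because $M\ge D^4$. Thus
\[
\kappa(t,t')\le\tilde\kappa(\pi,\pi'):=w^{-1}\ind(|\tilde\Xi|\le(1+\delta)w).
\]

The variables averaged out by $\E[\cdot\mid\G_p]$ at $\pi$ and at $\pi'$ are disjoint, and $\tilde\kappa$ involves none of them. So for $g,g'\ge0$,
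\[
\sum_{t\in\pi,\,t'\in\pi'}\E[g(t,\omega_t)\,\tilde\kappa\,g'(t',\omega_{t'})]
=\ell^2\,\E[g_p(\pi)\,\tilde\kappa\,g'_p(\pi')].
\]
Now use $2g_pg_p'\le g_p^2+g_p'^2$. Define
\[
V_p=\ell\sum_{r=M-1}^{2M-2}\E[\tilde\kappa\mid\G_p],
\]
where the second node lies to the right of $\pi$ with $r$ nodes in between, and terms outside the block are dropped. It suffices to prove
\begin{equation}\label{embed}
\sum_p\E[V_pg_p^2]\le(1+o(1))\,\gamma D\log D\,\|g\|^2,
\end{equation}
together with the same bound when the second node lies to the left. The argument below covers both cases.

\subsection*{Conditional bounds on $V_p$}

Let $c_i$ be the largest of $Q^2$ and the two clocks at depth $i$ on the branch. Let $\mathcal N_{i,p}$ be the event that neither copy has a reset on the branch at a depth in $(i,p]$. We claim that for all $i\ge d$ and $T\ge1$,
\begin{equation}\label{star}
\E\Big[\sum_{i\le p\le i+T}V_p\,\ind(\mathcal N_{i,p})\,\Big|\,\G_i\Big]\le\gamma D\log_+(T/c_i)+CD\sqrt d .
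\end{equation}
Write $u=p-i$ and $\bar\Xi=\tilde\Xi/(r\ell)$. If $\bar\Xi$ has conditional density at most $\varrho$, then $\ell\tilde\kappa$ has conditional mean at most $2(1+\delta)\varrho/r$. Also $\sum_r1/r\to\log2$, and $\ell\sum_r\tilde\kappa\le CD$ always.

\emph{Small $u$.} At least $u-h_0-1$ ancestors of $\tau^*$ have inputs $\zeta$ that are not revealed by $\G_i$ and enter $\bar\Xi$ with coefficient at least $\delta/(4D)$. A sum of independent uniform variables is log-concave, so its density is at most the reciprocal of its standard deviation. Therefore
\[
\E[V_p\mid\G_i]\le CD/\sqrt{1+u}.
\]
The terms with $u<10d$ contribute at most $CD\sqrt d$ to \eqref{star}.

\emph{Three reductions for $u\ge10d$.} Let $\tau$ be the ancestor of $\pi$ at depth $p-2d$. First, the second node lies in $\tau$, except with conditional probability at most $2/M$.

Second, on each of the $r$ intermediate nodes, replace the average of $X+Z$ over the leaves by the value at that node. Given the inputs down to depth $p$, the errors are bounded, independent and centered, by the martingale property. By Chebyshev's inequality, $\bar\Xi$ changes by more than $\delta w/(r\ell)$ with probability at most $CD^2/M$. These two exceptional events contribute at most $C/D$ to the mean of $V_p$. Off them, it is enough to replace $1+\delta$ by $1+2\delta$ in $\tilde\kappa$. Write $\bar X$ and $\bar Z$ for the averages over the $r$ nodes in one copy.

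Third, because of the delay $2d$ in the definition of $a_\tau$, the average $\bar X$ depends on the rotations only through the ages on the branch to $\tau$. On $\mathcal N_{i,p}$ it equals the value $\bar X^\circ$ computed as if there were no reset after depth $i$. We substitute $\bar X^\circ$ in both copies and drop the event $\mathcal N_{i,p}$. Given $\G_i$ and the positions of the nodes, $\bar X^\circ$ is independent of all rotations below depth $i$.

\emph{A crude density bound.} We have
\[
\bar Z=\tfrac\delta2(\cos\alpha)^{-p}\operatorname{Re}(O_iW\bar W)=\tfrac\delta2(\cos\alpha)^{-p}\operatorname{Re}(\bar WO_iW).
\]
Here $W$ is the product of the $u-2d$ rotations from depth $i$ to $\tau$. The quaternion $\bar W$ is independent of $W$, and it is an average of products of $2d$ rotations, so $|\bar W-1|\le2d\alpha$.

Take the copy with the larger clock and condition on everything except its $W$. If $c_i>Q^2$, then Lemma \ref{lem:rot}(b) gives $\sin\psi_i\ge\alpha\sqrt{c_i/Q}\ge d^2\alpha$. Multiplying $O_i$ by $\bar W/|\bar W|$ changes this sine by at most $4d\alpha$. So in all cases Lemma \ref{lem:rot}(a) bounds the density by
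\begin{equation}\label{crude}
\frac{CD}{\sqrt{u(u+c_i/Q^2)}} .
\end{equation}
The sum of \eqref{crude} over $u\le c_i$ and over $\bar a/2<u\le D$ is at most $CD\log d$.

\emph{The sharp density bound.} Let $c_i<u\le\bar a/2$. If a copy has age $a_0\le c_i$ at depth $i$, then its value of $a$ at depth $i+2d+j$ is $a_0+j$, for $0\le j\le u-2d$.

The probability that the branch has no refresh at depths in $(i+2d,p-2d]$ is $a_0/(a_0+u-4d)$. The fraction of the $r$ nodes whose $\xi$ has been refreshed below $\tau$ has mean at most $2d/(u-2d)$. So, except on an event of probability at most $Cc_i/u$, in both copies $\xi_\tau$ was drawn below depth $i+2d$ and is inherited by a fraction at least $1-\delta$ of the $r$ nodes. The exceptional event is independent of the rotations, so \eqref{crude} applies on it.

Off the exceptional event, condition on everything except the two values $\xi_\tau$. Each $\bar X^\circ$ is affine in its $\xi_\tau$, with coefficient at least $(1-\delta)^2\beta u$ in absolute value. The triangular density has squared $L^2$ norm $4/9$. By the Cauchy--Schwarz inequality, the difference between the two copies has density at most
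\[
\frac{4}{9(1-\delta)^2\beta u}.
\]
Combining these bounds,
\[
\E[V_p\,\ind(\mathcal N_{i,p})\mid\G_i]\le\frac{\gamma D}{u}+\frac{Cc_iD}{u^2}+\frac CD .
\]
Summing over $u$ proves \eqref{star}.

\subsection*{The embedding with the exact constant}

We use the martingale form of Carleson's embedding inequality. If $v_p\ge0$ is adapted and $\E[\sum_{p\ge i}v_p\mid\G_i]\le b$ for all $i$, then
\begin{equation}\label{carleson}
\sum_p\E[v_pg_p^2]\le b\,\E\max_pg_p^2\le4b\,\|g\|^2 .
\end{equation}
The first step is summation by parts against the running maximum, and the second is Doob's inequality. A direct application would lose the factor $4$, so we apply it only to error terms.

Let $L=\lceil d^{1/4}\rceil$, so that $D^{1/L}\ge Q$. Divide the depths into \emph{stages}. Put $\sigma_0=d$. Let $\sigma_{l+1}$ be the earlier of $\sigma_l+\lceil D^{1/L}c_{\sigma_l}\rceil$ and the first reset of either copy after $\sigma_l$. Stop when the depth exceeds $k$.

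Within a stage, $c_i$ does not decrease. By \eqref{star}, from any depth in a stage, the conditional expected sum of $V_p$ over the rest of that stage is at most
\[
b=\gamma D(\log D)/L+CD\sqrt d .
\]
Put $\hat g_l=g_{\sigma_l\wedge k}$, $\Delta_l=\hat g_{l+1}-\hat g_l$ and $\iota_l=\ind(\sigma_l\le k)$. In stage $l$ write $g_p=\hat g_l+(g_p-\hat g_l)$. By \eqref{carleson}, the second terms contribute at most $4b\sum_l\E\Delta_l^2\le4b\|g\|^2$ in total. Minkowski's inequality gives
\begin{equation}\label{mink}
\Big(\sum_p\E[V_pg_p^2]\Big)^{1/2}\le\sqrt b\,\Big(\sum_l\E[\iota_l\hat g_l^2]\Big)^{1/2}+2\sqrt b\,\|g\| .
\end{equation}

It remains to count the stages. Let $R_l$ be the indicator that stage $l$ ends with a reset. By Lemma \ref{lem:rot}(c), the conditional expected number of such stages still to come is at most $4$. So \eqref{carleson} gives
\[
\sum_l\E[R_l\hat g_l^2]\le16\|g\|^2 .
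\]

Define a counter by $n_0=0$, with $n_{l+1}=(n_l-1)_+$ if $R_l=1$ and $n_{l+1}=n_l+\iota_l$ otherwise. A completed stage without a reset multiplies $c$ by at least $D^{1/L}$, and a stage with a reset divides it by at most $Q$. So $D^{n_l/L}\le c_{\sigma_l}\le D$ as long as $\sigma_l\le k$. Hence $0\le n_l\le L+1$ for all $l$.

Write $n_{l+1}=n_l+\iota_l-e_l$, where $0\le e_l\le2R_l$. Since $n_l+\iota_l$ is known at the start of stage $l$,
\begin{align*}
\E[n_{l+1}\hat g_{l+1}^2]-\E[n_l\hat g_l^2]
&=\E[(\iota_l-e_l)\hat g_l^2]+\E[n_{l+1}\Delta_l^2]-2\E[e_l\hat g_l\Delta_l]\\
&\ge\E[\iota_l\hat g_l^2]-6\,\E[R_l\hat g_l^2]-\E\Delta_l^2 .
\end{align*}
Summing over $l$ gives $\sum_l\E[\iota_l\hat g_l^2]\le(L+98)\|g\|^2$. By \eqref{mink}, the constant in \eqref{embed} is at most
\[
b\,(\sqrt{L+98}+2)^2=(1+o(1))\gamma D\log D+O(Dd^{3/4}).
\]
Since $d=O(\log D)$, this proves \eqref{embed} and the lemma. \qed

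\end{document}
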